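\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Sharp tail conditions for learning the regularity of a
symmetric unimodal series prior in inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knapik, Szab\'o, van der Vaart and van Zanten showed that empirical or
hierarchical Bayes choice of the regularity of a Gaussian series prior is
adaptive in mildly ill-posed inverse problems, and anticipated an extension to
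non-Gaussian coefficients. We determine how far this extension goes, for
ill-posedness of order $p>0$ and coefficients $\xi$ with a symmetric unimodal
density $g$ and some finite moment. Under a mild condition on the hyperprior,
either procedure attains the minimax rate over a Sobolev ball of order $\beta$
if and only if $\log(1/g(x))=O(x^2)$ and
$\E|\xi|^a\log^{1-a/2}(e+|\xi|)<\infty$, where $a=2(1+2p)/(1+2\beta+2p)$.
If one of these conditions fails, no choice of the regularity attains that
rate. For Cauchy or horseshoe coefficients and $1/2<\beta<1/2+p$ we find the
exact rate. It is slower than minimax by a power of the sample size, although a
large fixed regularity loses only a logarithmic factor. Over analytic balls the
procedures are minimax up to a power of the logarithm if and only if
$\log(1/g(x))$ grows at most like a power of $\log x$.
\end{abstract}

\section{Introduction}

A random series prior is specified by a sequence of weights and by the
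distribution of the coefficients that they multiply. The decay of the weights
expresses a belief about smoothness, and it is common to let the data determine
it. The distribution of the coefficients is usually fixed in advance. The normal
distribution is the traditional choice, but Laplace, uniform, Student and Cauchy
coefficients are all used in inverse problems. This paper asks which of these
choices are compatible with learning the smoothness.

We work in the sequence model
\begin{equation}\label{eq:model}
Y_i=\kappa_i\mu_i+n^{-1/2}Z_i,\qquad
C_0^{-1}i^{-p}\le\kappa_i\le C_0i^{-p},\qquad i=1,2,\ldots,
\end{equation}
with independent standard normal $Z_i$, known $\kappa_i$ and unknown
$\mu\in\ell_2$. Throughout, $p>0$. The minimax rate for $\ell_2$-loss is
$n^{-\beta/(1+2\beta+2p)}$ over a Sobolev ball of order $\beta$, and
$n^{-1/2}(\log n)^{1/2+p}$ over an analytic ball (see \cite{Cav}). The prior
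$\Pi_\al$ is the law of
\begin{equation}\label{eq:prior}
\mu_i=i^{-1/2-\al}\xi_i,\qquad \xi_1,\xi_2,\ldots\ \text{i.i.d.\ with density } g.
\end{equation}

Knapik, Szab\'o, van der Vaart and van Zanten \cite{KSVZ} take $g$ standard
normal, and either maximize the marginal likelihood of $\al$ or give $\al$ a
prior. They prove that both posteriors contract at the minimax rate up to a
slowly varying factor. Their factor is logarithmic on the Sobolev scale and
exceeds every power of $\log n$ on the analytic scale. The proofs rest on
conjugacy, but the authors expect that the results extend to non-Gaussian
densities.

Several positive results support this expectation. In the direct problem
($p=0$), Rousseau and Szab\'o \cite{RS} gave a general theory of marginal
likelihood selection, and removed the logarithmic factor for Gaussian priors and
Sobolev truths. Agapiou and Savva \cite{AS}, also for $p=0$, obtained the minimax
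rate for $g(x)\propto e^{-|x|^s/s}$, $1\le s\le2$, with $\al$ learned in a
compact interval. In inverse problems, randomly truncated non-Gaussian series
adapt up to logarithmic factors \cite{Ray,GVY}. Agapiou and Castillo \cite{AC}
showed that heavy-tailed coefficients with finite variance do the same in
\eqref{eq:model} with no learning at all, if the weights decay fast enough. For
the direct problem, Agapiou, Castillo and Egels treat Cauchy and horseshoe
coefficients \cite{ACE1} and exponential power tails \cite{ACE2}, and prove lower
bounds for a fixed, mismatched $\al$. We are not aware of earlier work that
identifies the densities $g$ for which the procedures of \cite{KSVZ} succeed.

We do so among all symmetric unimodal densities with a finite moment of some
order, under a mild condition on the hyperprior. There are three results.

First, the exact minimax rate on a Sobolev ball is attained if and only if $g$
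has tails no lighter than Gaussian and one specific moment is finite. The moment
depends on $\beta$ and $p$ and carries a fractional power of the logarithm. The
necessity applies to every way of choosing $\al$, even with $\beta$ known.

Second, for polynomial tails of index less than $2$ there is an interval of
values of $\beta$ on which both procedures lose a power of $n$, and we find the
exact rate there. The loss occurs at regular truths, including the one in the
simulation study of \cite{KSVZ}. A large fixed $\al$ is minimax up to a
logarithmic factor on the same classes, so it is the learning that does the harm.

Third, the procedures are within a power of $\log n$ of the analytic minimax rate
if and only if $\log(1/g(x))$ grows at most like a power of $\log x$. This is the
tail condition introduced in \cite{AC}, which here turns out to be necessary.
Student coefficients with at least two degrees of freedom therefore improve on
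the bounds of \cite{KSVZ} on both scales.

The failure of heavy tails has a simple cause. For a regular truth the likelihood
matches $\al$ to $\beta$, however heavy the tails are. At high frequencies the
posterior then resembles the prior, with those coefficients removed that are
large enough for the data to contradict. In an ill-posed problem the level above
which this happens, about $i^p\sqrt{\log n/n}$, grows with $i$. A few large
spurious coefficients survive and dominate the error, while having almost no
effect on the likelihood.

Some of our tools are borrowed. We bound the likelihood by Hellinger bracketing,
as in \cite{WS}, and compare priors at neighbouring hyperparameters, in the
spirit of \cite{DRRS,RS}. Low frequencies are transferred from the direct to the
inverse problem as in \cite{KS}. The logarithmic factor in the moment condition
has the same origin as those in the risk over $\ell_a$-balls \cite{DJ} and in the
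risk of the horseshoe at zero \cite{PKV}. Excessive shrinkage by light tails is
familiar from sparse models \cite{CV}.

Section~\ref{sec:main} states the results and Section~\ref{sec:example} applies
them to an example. Sections~\ref{sec:loc}--\ref{sec:ana} contain the proofs.
They use several estimates for single coordinates, which are proved in
Section~\ref{sec:aux}.

\subsection{Notation}
We write $\|\cdot\|$ for the $\ell_2$-norm and, for $\beta,\gamma,R>0$,
\begin{gather*}
S^\beta(R)=\Bigl\{\mu:\sum_i i^{2\beta}\mu_i^2\le R^2\Bigr\},\qquad
A^\gamma(R)=\Bigl\{\mu:\sum_i e^{2\gamma i}\mu_i^2\le R^2\Bigr\},\\
B^\beta(R)=\Bigl\{\mu:\sum_{i\ge k}\mu_i^2\le R^2k^{-2\beta}
\text{ for all }k\ge1\Bigr\}\supset S^\beta(R).
\end{gather*}
The true parameter is $\mu_0$, and $\PP_0$, $\E_0$ refer to the corresponding law
of $Y$. ``With high probability'' means with $\PP_0$-probability tending to one,
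uniformly over the truths under consideration. The variable $\xi$ has density
$g$, and $Z$ has the standard normal density $\phi$. The symbols $\lesssim$ and
$\asymp$ denote inequality and equality up to constant factors. The positive
constants $c,C$ may change from line to line, and $n$ is always large.

\section{Main results}\label{sec:main}

\subsection{Description of the procedures}

The two assumptions in this subsection are in force throughout.

\begin{assumption}\label{ass:g}
The density $g$ is even and nonincreasing on $(0,\infty)$, and
$\E|\xi|^\eps<\infty$ for some $\eps>0$.
\end{assumption}

A pole at zero and bounded support are both allowed. We set $\psi=\log(1/g)$. By
the three series theorem, for $\al>0$ we have $\Pi_\al(\ell_2)=1$ if and only if
$\E|\xi|^{2/(1+2\al)}<\infty$. The natural range of the hyperparameter thus
begins at
\[
\al_g=\inf\bigl\{\al>0:\E|\xi|^{2/(1+2\al)}<\infty\bigr\}<\infty .
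\]
If $\xi$ has finite variance, then $\al_g=0$. Define
\[
g_\sigma(t)=\frac1\sigma g\Bigl(\frac t\sigma\Bigr),\qquad
L_\sigma(x)=\int e^{tx-t^2/2}g_\sigma(t)\,dt,\qquad
\sigma_i(\al)=\sqrt n\,\kappa_i\,i^{-1/2-\al},
\]
and put $X_i=\sqrt n\,Y_i$. Let $\pi_\sigma(\cdot\mid x)$ denote probability and
expectation under the density $t\mapsto e^{tx-t^2/2}g_\sigma(t)/L_\sigma(x)$.
Under the posterior $\Pi_\al(\cdot\mid Y)$, the variables
$t_i=\sqrt n\,\kappa_i\mu_i$ are independent with laws
$\pi_{\sigma_i(\al)}(\cdot\mid X_i)$. The marginal log-likelihood, relative to
pure noise, is
\[
\ell_n(\al)=\sum_{i=1}^\infty\log L_{\sigma_i(\al)}(X_i).
\]
It is almost surely finite and continuous on $[\al_g,\infty)$; see
Section~\ref{sec:loc}.

A \emph{selector} is a sequence of data-dependent probability measures $Q_n$ on
$[\al_g,\infty)$. It produces the posterior
\[
\Pi^Q(\cdot\mid Y)=\int\Pi_\al(\cdot\mid Y)\,Q_n(d\al).
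\]
The \emph{empirical Bayes} selector is the point mass at a maximizer of $\ell_n$
over $[\al_g,\log n]$. The \emph{hierarchical Bayes} selector has density
proportional to $\lambda(\al)e^{\ell_n(\al)}$, so that $\Pi^Q(\cdot\mid Y)$ is the
posterior for the prior $\int\Pi_\al\lambda(\al)\,d\al$. We call these two the
\emph{likelihood selectors}. For Gaussian $g$ they are the procedures of
\cite{KSVZ}.

\begin{assumption}\label{ass:lambda}
The hyperprior $\lambda$ is a probability density on $(\al_g,\infty)$ with
$\log(1/\lambda(\al))\le C(\al+1/(\al-\al_g))$ for some $C$ and all $\al>\al_g$.
\end{assumption}

This holds if $\al-\al_g$ has a gamma or inverse gamma distribution. We say that
a selector \emph{attains the rate} $\eps_n$ over a set $\mathcal B$ if, for every
$M_n\to\infty$,
\[
\sup_{\mu_0\in\mathcal B}\E_0\Pi^Q\bigl(\|\mu-\mu_0\|\ge M_n\eps_n\mid Y\bigr)\to0 .
\]

\subsection{Adaptation and contraction rates}

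On the Sobolev scale two conditions matter. The first bounds the tails from below
and the second from above:
\begin{gather}
\limsup_{x\to\infty}\psi(x)/x^2<\infty,\tag{G}\\
\E|\xi|^{a}\log^{1-a/2}(e+|\xi|)<\infty,\qquad
a=a(\beta)=\frac{2(1+2p)}{1+2\beta+2p}.\tag{M$_\beta$}
\end{gather}
Since $p>0$ we have $a(\beta)>2/(1+2\beta)$, so (M$_\beta$) implies $\beta>\al_g$.

We first locate the selected regularity. Call $\mu_0$ \emph{$\beta$-regular} if
it belongs to some $B^\beta(R)$ and, for some $c_0>0$ and all large $k$,
\begin{equation}\label{eq:regular}
\#\bigl\{k<i\le2k:|\mu_{0,i}|\ge c_0k^{-1/2-\beta}\bigr\}\ge c_0k .
\end{equation}
The following lemma does not require (M$_\beta$).

\begin{lemma}\label{lem:loc}
Assume {\rm(G)}, let $\beta,R>0$ with $\beta\ge\al_g$, and let $Q_n$ be a
likelihood selector.
\begin{enumerate}
\item[(i)] There is a $K$ such that $\E_0Q_n(\al<\beta-K/\log n)\to0$, uniformly
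over $B^\beta(R)$.
\item[(ii)] If $\mu_0$ is $\beta$-regular, there is a $K$ such that
$\E_0Q_n(|\al-\beta|>K/\log n)\to0$.
\end{enumerate}
\end{lemma}

The first theorem characterizes the densities that give the minimax rate.

\begin{theorem}\label{thm:sob}
Let $\beta,R>0$ and $\eps_n=n^{-\beta/(1+2\beta+2p)}$. The following are
equivalent.
\begin{enumerate}
\item[(a)] Empirical Bayes attains the rate $\eps_n$ over $S^\beta(R)$.
\item[(b)] Hierarchical Bayes attains the rate $\eps_n$ over $S^\beta(R)$.
\item[(c)] Some selector, possibly depending on $\beta$ and $R$, attains the rate
$\eps_n$ over $S^\beta(R)$.
\item[(d)] Conditions {\rm(G)} and {\rm(M$_\beta$)} hold.
\end{enumerate}
In that case both likelihood selectors attain $\eps_n$ over $B^\beta(R)$ as well.
\end{theorem}

For Gaussian and Laplace coefficients, (d) holds for every $\beta$, so no
logarithmic factor is needed. For uniform coefficients it never holds, and every
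selector then loses a power of $n$ (Remark~\ref{rem:light}).

Now suppose that $g(x)\asymp x^{-1-\nu}$ as $x\to\infty$, with $0<\nu<2$. Then
$\al_g=1/\nu-1/2$, and (M$_\beta$) holds if and only if $\beta>(1+2p)\al_g$.
Ill-posedness thus opens an interval of regularities for which $\Pi_\beta$ is a
prior on $\ell_2$ but (M$_\beta$) fails. The next theorem gives the rate on this
interval.

\begin{theorem}\label{thm:heavy}
Suppose that $g(x)\asymp x^{-1-\nu}$ as $x\to\infty$, with $0<\nu<2$. Let $R>0$
and $\al_g\le\beta<(1+2p)\al_g$, and set
\[
b=\beta-\al_g,\qquad \delta_n=\Bigl(\frac{\log n}{n}\Bigr)^{b/(2b+2p)} .
\]
\begin{enumerate}
\item[(i)] If $b>0$, both likelihood selectors attain the rate $\delta_n$ over
$B^\beta(R)$.
\item[(ii)] For both likelihood selectors, and for the fixed choice $\al=\beta$,
\[
\E_0\Pi^Q\bigl(\|\mu-\mu_0\|\le\delta_n/M_n\mid Y\bigr)\to0
\qquad\text{for every }M_n\to\infty .
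\]
This holds at every $\beta$-regular $\mu_0$, and along a suitable sequence of
truths in $S^\beta(R)$.
\item[(iii)] A fixed choice $\al>(1+2p)\al_g$ attains the rate
$(\log n)^{1/2+p}n^{-\beta'/(1+2\beta'+2p)}$ over $B^{\beta'}(R)$, for every
$0<\beta'\le\al$.
\end{enumerate}
\end{theorem}

The inequality $b/(2b+2p)<\beta/(1+2\beta+2p)$ is equivalent to
$\beta<(1+2p)\al_g$. Hence the contraction theorems of \cite{KSVZ} do not extend
to these densities, whatever slowly varying factor is allowed. For $b=0$, part
(ii) shows that the posteriors are inconsistent at every $\al_g$-regular truth.
The statement for $\al=\beta$ also shows that the variance assumption in
\cite[Theorem~2]{AC} cannot simply be deleted in the case of polynomial weights.

The analytic scale calls for tails much heavier than Gaussian.

\begin{theorem}\label{thm:ana}
Let $\gamma,R>0$. For either likelihood selector the following are equivalent.
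\begin{enumerate}
\item[(a)] For some $B\ge0$ it attains the rate $n^{-1/2}(\log n)^B$ over
$A^\gamma(R)$.
\item[(b)] For some $B\ge0$ and $d>0$ it attains the rate $n^{-1/2}(\log n)^B$ at
the single truth $\mu_0=(0,d,0,0,\ldots)$.
\item[(c)] For some $q\ge1$ we have $\psi(x)=O((\log x)^q)$ as $x\to\infty$.
\end{enumerate}
Under {\rm(c)} one can take $B=(1+q)(1/2+p)$.
\end{theorem}

Since $a(\beta)$ ranges over $(0,2)$, Theorems~\ref{thm:sob} and~\ref{thm:ana}
combine as follows.

\begin{corollary}\label{cor:both}
A likelihood selector attains the minimax rate over every Sobolev ball, and the
minimax rate up to a power of $\log n$ over every analytic ball, if and only if
$\E|\xi|^a<\infty$ for all $0<a<2$ and $\psi(x)=O((\log x)^q)$ for some $q$. For
Student coefficients this means at least two degrees of freedom.
\end{corollary}

\subsection{Discussion of the scope}

The lower bounds concern the family \eqref{eq:prior}. They do not cover priors
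with an additional scale parameter or with a truncation. We do not claim that the
power $B$ in Theorem~\ref{thm:ana} is the best possible. At the endpoint
$\beta=(1+2p)\al_g$ of Theorem~\ref{thm:heavy} the minimax rate is not attained,
by Theorem~\ref{thm:sob}, but we do not determine the exact rate.

\section{An illustration}\label{sec:example}

The simulations in \cite[Section~3]{KSVZ} recover a function from its noisy
primitive. There $p=1$ and $\mu_{0,i}=i^{-3/2}\sin i$. Of two consecutive
integers, at least one has $|\sin i|\ge\sin(1/2)$, so this truth is $1$-regular.

With Gaussian, Laplace or Student $t_2$ coefficients, both likelihood selectors
attain the rate $n^{-1/5}$, by Theorem~\ref{thm:sob}. Cauchy and horseshoe
coefficients have $\nu=1$ and $\al_g=1/2$. By Lemma~\ref{lem:loc} the selectors
still find the regularity $1$, to within $O(1/\log n)$. Yet by
Theorem~\ref{thm:heavy} the exact contraction rate is now $(\log n/n)^{1/6}$.
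Keeping the same coefficients and fixing $\al=2$ gives the faster rate
$n^{-1/5}(\log n)^{3/2}$.

\section{Proof of Lemma~\ref{lem:loc}}\label{sec:loc}

The notation and likelihood bounds of this section are used in all the proofs.
Put $\theta_i=\sqrt n\,\kappa_i\mu_{0,i}$, so that $X_i=\theta_i+Z_i$. With
$r_\al=1+2\al+2p$ and $N_\al=n^{1/r_\al}$ we have
\begin{equation}\label{eq:sigma}
C_0^{-1}(N_\al/i)^{r_\al/2}\le\sigma_i(\al)\le C_0(N_\al/i)^{r_\al/2}.
\end{equation}
When $\beta$ is fixed we write $r=r_\beta$ and $N=N_\beta$, so that
$\eps_n^2=N^{-2\beta}=N^{1+2p}/n$. Note that $N_\al\lesssim N$ implies
$\al\ge\beta-O(1/\log n)$, and $N_\al\gtrsim N$ implies $\al\le\beta+O(1/\log n)$.
A change of $\al$ by $O(1/\log n)$ changes $\sigma_i(\al)$ by a bounded factor, as
long as $i$ is at most a fixed power of $n$.

Fix $u=2/(1+2\al_g+p)\in(0,2)$. Then
\begin{equation}\label{eq:u}
\E|\xi|^u<\infty\qquad\text{and}\qquad u\,r_{\al_g}/2>1 .
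\end{equation}
In particular $\sum_i\sigma_i(\al_g)^u<\infty$. By Lemma~\ref{lem:L}(i), the series
defining $\ell_n$ converges uniformly on $[\al_g,\infty)$, almost surely under pure
noise and hence under the equivalent law $\PP_0$. Its terms are continuous, so
$\ell_n$ is continuous.

Unimodality has two consequences that we use repeatedly:
\begin{gather}
g_\sigma\le(\sigma'/\sigma)\,g_{\sigma'}\quad\text{for }\sigma\le\sigma',
\label{eq:mono}\\
\PP(|\xi|\ge x)\lesssim g(x)^{u/(1+u)}\quad\text{for }x>0.\label{eq:tail}
\end{gather}
For the second, minimize the bound $2yg(x)+y^{-u}\E|\xi|^u$ over $y>0$.

For $S\subset\NN$ define the likelihood ratios
\[
\Lambda_i(\al)=\frac{\phi(X_i)L_{\sigma_i(\al)}(X_i)}{\phi(Z_i)}
=\int e^{(t-\theta_i)Z_i-(t-\theta_i)^2/2}g_{\sigma_i(\al)}(t)\,dt,
\qquad \Lambda_S=\prod_{i\in S}\Lambda_i .
\]
Then $\Lambda=\Lambda_\NN$ equals $e^{\ell_n}$ up to a factor free of $\al$. There is
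a constant $C$ such that, for both likelihood selectors and every interval
$I\subset[\al_g+1/\log n,\log n]$ of length $1/\log n$,
\begin{equation}\label{eq:select}
Q_n\Bigl(\al:\Lambda(\al)<n^{-C}\inf_I\Lambda\Bigr)\le1/n .
\end{equation}
Indeed, the left side is zero for empirical Bayes. For hierarchical Bayes it is at
most $n^{-C}/\int_I\lambda$, and Assumption~\ref{ass:lambda} bounds $\int_I\lambda$
below by a fixed power of $1/n$.

\subsection{An upper bound for the likelihood}

\begin{lemma}\label{lem:max}
There are $c,C>0$ such that for every $\mu_0\in\ell_2$ and $S\subset\NN$, with
probability at least $1-C/n$,
\[
\log\Lambda_S(\al)\le C\log n-c\,\#\{i\in S:\sigma_i(\al)\ge1\}
\qquad\text{for all }\al\ge\al_g .
\]
\end{lemma}

\begin{proof}
Let $k(\al)$ be the cardinality in the statement, which is nonincreasing in $\al$.
By \eqref{eq:u} there is a constant $A$ such that $J=\lceil n^A\rceil$ satisfies
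$\sum_{i>J}\sigma_i(\al_g)^u<1$. Cover $[\al_g,n]$ by at most $nJ^2$ intervals
$I=[\al',\al'+J^{-2}]$ with $\al'\ge\al_g$. For $i\le J$, \eqref{eq:mono} gives
$\sup_I\Lambda_i\le J^{1/J^2}\Lambda_i(\al')$, and the product of these $J$ factors
is at most $2$. For $i>J$, Lemma~\ref{lem:L}(i) gives
\[
\E_0\sup_I\Lambda_i=\E\sup_{\al\in I}L_{\sigma_i(\al)}(Z)\le1+C\sigma_i(\al_g)^u .
\]
Moreover $\E_0\Lambda_i(\al')^{1/2}$ is at most $1$, and at most $\rho<1$ if
$\sigma_i(\al')\ge1$, by Lemma~\ref{lem:L}(iii). Independence and Fatou's lemma
yield
\[
\E_0\sup_I\Lambda_S^{1/2}\lesssim\rho^{k(\al')} .
\]
The same bound holds for $I=[n,\infty)$ and $\al'=n$, since $\sigma_1$ does not
depend on $\al$ and $\sum_{i\ge2}\sigma_i(n)^u<1$. Apply Markov's inequality at the
level $n^2J^2\rho^{k(\al')}$ and sum over the intervals.
\end{proof}

By \eqref{eq:sigma}, $\sigma_i(\al)\ge1$ for $i\le N_\al/C_0^2$. Thus, with high
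probability,
\begin{equation}\label{eq:upper}
\log\Lambda(\al)\le C\log n-cN_\al\qquad\text{for all }\al\ge\al_g .
\end{equation}

\subsection{A lower bound for the likelihood}

\begin{lemma}\label{lem:evidence}
Let $k=k_n\to\infty$ and $\sum_{i>k}\theta_i^2\lesssim k$. With high probability,
for all $\al\ge\al_g$ with $N_\al\le k$,
\[
-\log\Lambda(\al)\le Ck+\sum_{i\le k}\Bigl[\log\sigma_i(\al)
+\psi\Bigl(\frac{|\theta_i|+1}{\sigma_i(\al)}\Bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
For $i\le k$ use the second bound in Lemma~\ref{lem:L}(ii). For $i>k$ the first
bound gives $-\log\Lambda_i(\al)\le C\sigma_i(\al)^u+\theta_i^2/2+\theta_iZ_i$. By
\eqref{eq:sigma} and \eqref{eq:u},
$\sum_{i>k}\sigma_i(\al)^u\lesssim\sum_{i>k}(k/i)^{ur_{\al_g}/2}\lesssim k$.
Finally $\sum_{i>k}\theta_iZ_i\le k$ with high probability, by Chebyshev's
inequality.
\end{proof}

\subsection{Location of the selected regularity}\label{sec:location}

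(i). Let $\mu_0\in B^\beta(R)$, $k=\lceil N\rceil$ and
$I=[\beta+1/\log n,\beta+2/\log n]$. Then
$\sum_{i>k}\theta_i^2\lesssim nk^{-2\beta-2p}\lesssim k$. For $\al\in I$ and $i\le k$
we have $\sigma_i(\al)\asymp(k/i)^{r/2}\ge1$, so
$\sum_{i\le k}\log\sigma_i(\al)\le Ck$. Summation over dyadic blocks gives
\[
\sum_{i\le k}\frac{\theta_i^2}{\sigma_i(\al)^2}
\lesssim\sum_{i\le k}i^{1+2\beta}\mu_{0,i}^2\lesssim k .
\]
By (G) and monotonicity, $\psi(x)\le C(1+x^2)$ for all $x>0$. So
Lemma~\ref{lem:evidence} gives $\inf_I\Lambda\ge e^{-CN}$. By \eqref{eq:select}
there is a $K_0$ such that, with high probability,
\begin{equation}\label{eq:good}
Q_n\bigl(\al:\Lambda(\al)\ge e^{-K_0N}\bigr)\ge1-1/n .
\end{equation}
By \eqref{eq:upper}, all these $\al$ have $N_\al\lesssim N$. This proves (i).

(ii). Let $k=\lceil\eta N\rceil$ for a small constant $\eta$, and let $S$ be the set
of indices in \eqref{eq:regular}. For $i\in S$ we have
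$\theta_i^2\ge T^2:=c_1\eta^{-r}$, with $c_1$ independent of $\eta$. As $r>1$, we can
fix $\eta$ so small that $e^{T^2/8}\ge4$ and $|S|T^2/8\ge2K_0N$.

If $N_\al\le\zeta N$ with $\zeta<\eta$, then
$\sigma_i(\al)\le s:=C_0(\zeta/\eta)^{1/2}$ for $i\in S$. Using
$\sqrt L\le1+|L-1|^{1/2}$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:L}(i),
\[
\E_0\sup_{N_\al\le\zeta N}\Lambda_i(\al)^{1/2}
\le\int\Bigl(\phi(x)\phi(x-\theta_i)\sup_{\sigma\le s}L_\sigma(x)\Bigr)^{1/2}dx
\le e^{-\theta_i^2/8}+Cs^{u/2}.
\]
Fix $\zeta$ so small that this is at most $2e^{-T^2/8}$. By Markov's inequality,
with high probability $\Lambda_S(\al)\le n^2e^{-|S|T^2/8}$ for all these $\al$.
Lemma~\ref{lem:max}, applied to $\NN\setminus S$, then gives
$\Lambda(\al)\le n^Ce^{-2K_0N}$. By \eqref{eq:good}, the selector concentrates on
$N_\al>\zeta N$. Together with (i) this proves (ii). \qed

\medskip
Condition \eqref{eq:regular} was used only at $k=\lceil\eta N\rceil$. So, for $\eta$
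small enough, conclusion (ii) also holds along the sequence of truths
\begin{equation}\label{eq:block}
\mu_{0,i}=2^{-\beta}R\,k^{-1/2-\beta}\,\one\{k<i\le2k\},\qquad k=\lceil\eta N\rceil,
\end{equation}
which belong to $S^\beta(R)$.

\section{Proof of Theorem~\ref{thm:sob}}\label{sec:sob}

Each of (a) and (b) implies (c). We show that (d) implies (a) and (b), and then
that (c) fails if either condition in (d) fails.

\subsection{Sufficiency}

A large likelihood is enough to control the low frequencies.

\begin{lemma}\label{lem:low}
Let $m=m_n\ge\log n$ be integers and $K>0$. There is a constant $B$ such that, with
high probability, every $\al\ge\al_g$ with $\Lambda(\al)\ge e^{-Km}$ satisfies
\[
\Pi_\al\Bigl(\sum_{i\le m}(\mu_i-\mu_{0,i})^2\ge Bm^{1+2p}/n\Bigm|Y\Bigr)\le e^{-m}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:max} with $S=\{i>m\}$ shows that
$\Lambda_{\{1,\ldots,m\}}(\al)\ge e^{-(K+C)m}$. Also $\sum_{i\le m}Z_i^2\le2m$ with high
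probability. Put $h_i=t_i-\theta_i$. On the event in the statement
$\sum_{i\le m}h_i^2\ge Bm/C_0^2$, and hence
\[
\sum_{i\le m}(h_iZ_i-h_i^2/2)\le\sum_{i\le m}(Z_i^2-h_i^2/4)\le2m-Bm/(4C_0^2).
\]
Bayes' formula gives the claim for $B$ large.
\end{proof}

The moment condition controls the remaining frequencies. We state the bound in a
form that also serves for the other two theorems.

\begin{lemma}\label{lem:rate}
Assume {\rm(M$_{\beta_1}$)} for some $\beta_1>0$. Let $K>0$, let $m=m_n$ be integers
with $\log n\le m\le n$, and put $\eps^2=m^{1+2p}/n$ and
\[
\mathcal A=\bigl\{\al\ge\beta_1-K/\log n:\Lambda(\al)\ge e^{-Km}\bigr\}.
\]
Then for every $M_n\to\infty$, uniformly over $\mu_0$ with
$\sum_{i>m}\mu_{0,i}^2\le K\eps^2$,
\[
\E_0\sup_{\al\in\mathcal A}\Pi_\al\bigl(\|\mu-\mu_0\|\ge M_n\eps\mid Y\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
In this proof $r=r_{\beta_1}$ and $a=a(\beta_1)$. Since $a(1/2+\beta_1)>1$, we can fix
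$\al'<\beta_1$ with $a(1/2+\al')>1$. Take $J=\lceil n^A\rceil$ with $A\ge2$ so large
that $\sigma_i(\al')\le1$ for $i>J$ and
$\sum_{i>J}i^{-a(1/2+\al')}\le1/n\le\eps^a$. Lemma~\ref{lem:post}(iii) with $\nu=a$
gives
\[
\E_0\sup_{\al\ge\al'}\Pi_\al\Bigl(\sum_{i>J}\mu_i^2\ge M_n\eps^2\Bigm|Y\Bigr)
\lesssim M_n^{-1}+M_n^{-a/2}\to0 .
\]

On the event \eqref{eq:upper}, every $\al\in\mathcal A$ has $N_\al\le K_1m$, for a
constant $K_1\ge1$. For $K_1m<i\le J$ it follows that
\[
\sigma_i(\al)\le C_0(K_1m/i)^{r/2}J^{K/\log n}\le(m'/i)^{r/2},
\]
where $m'\ge K_1m$ is a fixed integer multiple of $m$. Apply
Lemma~\ref{lem:post}(i) with $s=2^{-jr/2}$ on the block $2^jm'<i\le2^{j+1}m'$. On the
event \eqref{eq:upper}, the supremum over $\mathcal A$ of the posterior mean of
$\sum_{m'<i\le J}\mu_i^2$ is then bounded by a variable whose expectation is at most
a constant times
\[
\sum_{i>m'}\mu_{0,i}^2
+\eps^2\sum_{j\ge0}2^{j(1+2p)}\,\E\min\bigl(2^{-jr}\xi^2,1+j\bigr).
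\]
By Lemma~\ref{lem:series} and (M$_{\beta_1}$) this is $O(\eps^2)$, and Markov's
inequality applies. Lemma~\ref{lem:low} handles the indices $i\le m'$. For $i>m'$
use $(\mu_i-\mu_{0,i})^2\le2\mu_i^2+2\mu_{0,i}^2$.
\end{proof}

Under (d), take $\beta_1=\beta$ and $m=\lceil N\rceil$. By \eqref{eq:good} and
Lemma~\ref{lem:loc}(i), both likelihood selectors concentrate on $\mathcal A$ for $K$
large. They therefore attain $\eps_n$ over $B^\beta(R)$.

\subsection{Necessity: small regularities}\label{sec:small}

To refute (c) it suffices to find, for each constant $B$, truths in $S^\beta(R)$,
depending on $n$, with
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}\E_0\sup_{\al\ge\al_g}
\Pi_\al\bigl(\|\mu-\mu_0\|\le B\eps_n\mid Y\bigr)\le1/2 .
\end{equation}
A diagonal argument then gives a sequence $M_n\to\infty$ for which every selector
fails.

Our truths vanish for $i>N$. If $N_\al\ge N$ and $m=\lceil N_\al\rceil$, then
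$C_0^{-1}2^{-r}\le\sigma_i(\al)\le C_0$ for $m<i\le2m$. Lemma~\ref{lem:spread} with
$l=m$ and $T=1$ gives a constant $c>0$ such that
\begin{equation}\label{eq:rough}
\E_0\sup_{N_\al\ge N}\Pi_\al\bigl(\|\mu-\mu_0\|^2\le cN_\al^{1+2p}/n\mid Y\bigr)\to0 .
\end{equation}
Fix $K\ge1$ with $cK^{1+2p}>B^2$. It remains to treat the $\al$ with $N_\al\le KN$.

\subsection{Necessity of (G)}

If (G) fails, then by \eqref{eq:tail} there are $x_j\to\infty$ with
$x_j^{-2}\log\PP(|\xi|\ge x_j)\to-\infty$. Let $\mu_0$ have the single nonzero
coordinate $\mu_{0,k}=Rk^{-\beta}$, where $k=\lceil\eta N\rceil$ and the constant
$\eta<1/4$ is so small that $\mu_{0,k}>2B\eps_n$. The event in \eqref{eq:goal} forces
$\mu_k\ge\mu_{0,k}/2$. Since $e^{tx-t^2/2}\le e^{x^2/2}$, Lemma~\ref{lem:L}(ii) gives
\begin{equation}\label{eq:spike}
\Pi_\al(\mu_k\ge\mu_{0,k}/2\mid Y)\le
e^{X_k^2/2+C\sigma_k(\al)^u}\,\PP\bigl(|\xi|\ge Rk^{1/2+\al-\beta}/2\bigr).
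\end{equation}
Uniformly over $N_\al\le KN$, the scale $\sigma_k(\al)$ is bounded and the threshold
in the last probability is at least $c\sqrt N$. Also $X_k^2\le CN$ with high
probability. Along a subsequence $n_j$ for which $x_j\le c\sqrt N\le2x_j$, the right
side of \eqref{eq:spike} thus tends to zero. This proves \eqref{eq:goal}.

\begin{remark}\label{rem:light}
Suppose that $\psi(x)\ge x^s$ for some $s>2$ and all large $x$. Repeat the argument
with $\eta=N^{-\epsilon}$ and $K=N^\epsilon$. Then $N_\al\le KN$ gives
$\al\ge\beta-\epsilon r/2$. In \eqref{eq:spike} the exponent is at most
$N^{1+O(\epsilon)}$ with high probability, and by \eqref{eq:tail} the last factor is
at most $\exp(-N^{s/2-O(\epsilon)})$. For a small fixed $\epsilon>0$, this and
\eqref{eq:rough} show that every selector loses a power of $n$ over $S^\beta(R)$.
\end{remark}

\subsection{Necessity of (M$_\beta$)}

Suppose that (M$_\beta$) fails. Take the truth \eqref{eq:block}, with a constant
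$\eta<1/4$ so small that $\theta_i\ge2$ on $(k,2k]$ and
$R^2(2k)^{-2\beta}/8>B^2\eps_n^2$. With $\eta$ fixed, the $\theta_i$ are bounded.

First let $N_\al\le\zeta N$, where $\zeta<\eta/C_0^2$. Then
$\sigma_i(\al)\le s=C_0(\zeta/\eta)^{1/2}\le1$ on $(k,2k]$. The function
$F(x)=\sup_{\sigma\le s}\pi_\sigma(|t|>1\mid x)$ satisfies $\E F(Z)\lesssim s^u$, by
Lemma~\ref{lem:post}(ii). By the Cauchy--Schwarz inequality,
$\E_0F(X_i)\lesssim e^{\theta_i^2/2}s^{u/2}$. Fix $\zeta$ so small that
$\E_0F(X_i)\le1/4$. If $|t_i|\le1$ for at least half of the indices in $(k,2k]$, then
$\|\mu-\mu_0\|^2\ge R^2(2k)^{-2\beta}/8$. So Markov's inequality gives
\[
\E_0\sup_{N_\al\le\zeta N}\Pi_\al\bigl(\|\mu-\mu_0\|\le B\eps_n\mid Y\bigr)
\le\frac2k\sum_{k<i\le2k}\E_0F(X_i)\le\frac12 .
\]

Next let $\zeta N<N_\al\le KN$, so that $|\al-\beta|\lesssim1/\log n$. There are
constants $c_2>0$ and $D\ge1$ such that, for all $j\ge0$ and all $i\le n$ in the block
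$2^j\lceil N\rceil<i\le2^{j+1}\lceil N\rceil$,
\[
s_j\le\sigma_i(\al)\le Ds_j,\qquad s_j=c_22^{-jr/2}.
\]
The truth vanishes on these blocks. Put
\[
T_j^2=1+j/10,\qquad V_j=\E s_j^2\xi^2\one\{s_j|\xi|\le T_j\},\qquad
\omega_j=\min(V_j,e^{-3T_j^2}).
\]
For any fixed $j_0$, apply Lemma~\ref{lem:spread} to the blocks $j\le j_0$. With high
probability, uniformly over these $\al$, the posterior gives mass $1-o(1)$ to
\[
\|\mu-\mu_0\|^2\ge\frac{\eps_n^2}{8DC_0^2}\sum_{j\le j_0}2^{j(1+2p)}\omega_j .
\]
The series $\sum_j2^{j(1+2p)}\omega_j$ diverges. This is clear if
$\omega_j=e^{-3T_j^2}$ infinitely often, because $2e^{-3/10}>1$. Otherwise
$\omega_j=V_j$ eventually, and divergence follows from Lemma~\ref{lem:series} and the
failure of (M$_\beta$). Since $D$ does not depend on $j_0$, we can choose $j_0$ so
that the bound exceeds $B^2\eps_n^2$. This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:heavy}}\label{sec:heavy}

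Condition (G) holds, so Section~\ref{sec:location} applies. Let
$H=\lceil(n/\log n)^{1/(2b+2p)}\rceil$. Then
\begin{equation}\label{eq:H}
\delta_n\asymp H^{-b},\qquad H^{b+p}\asymp\sqrt{n/\log n},\qquad
r/2=1/\nu+b+p,\qquad \nu(b+p)<2p .
\end{equation}
The last inequality restates $\beta<(1+2p)\al_g$. Also $H/N\to\infty$ and
$\eps_n\le\delta_n$.

\subsection{The upper bound}

By Lemma~\ref{lem:loc}(i) and \eqref{eq:good}, we may restrict to
$\al\ge\al'=\beta-K/\log n$ with $\Lambda(\al)\ge e^{-K_0N}$. Choose $m\asymp N$ such
that $\sigma_i(\al')\le1$ for $i>m$. By Lemma~\ref{lem:low} the indices $i\le m$
contribute $O(\eps_n^2)$ to the squared error. Since
$\sum_{i>m}\mu_{0,i}^2\lesssim\eps_n^2$, it remains to bound $\sum_{i>m}\mu_i^2$.

For $m<i\le H$ use Lemma~\ref{lem:post}(i) with
$s=\sigma_i(\al')\asymp\sqrt n\,i^{-r/2}$. Here $\log(e/s)\lesssim\log n$, so
$\E\min(s^2\xi^2,\log(e/s))\lesssim s^\nu(\log n)^{1-\nu/2}$. By \eqref{eq:H},
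\begin{align*}
\E_0\sup_{\al\ge\al'}\int\sum_{m<i\le H}\mu_i^2\,\Pi_\al(d\mu\mid Y)
&\lesssim\eps_n^2+\Bigl(\frac{\log n}n\Bigr)^{1-\nu/2}\sum_{i\le H}i^{2p-1-\nu(b+p)}\\
&\lesssim\eps_n^2+H^{-(2-\nu)(b+p)}H^{2p-\nu(b+p)}\lesssim\delta_n^2 .
\end{align*}
For $i>H$ use Lemma~\ref{lem:post}(iii). As $b>0$, we have
$\sum_{i>H}i^{-\nu(1/2+\al')}\lesssim H^{-\nu b}\asymp\delta_n^\nu$. Hence
\[
\E_0\sup_{\al\ge\al'}\Pi_\al\Bigl(\sum_{i>H}\mu_i^2\ge M_n\delta_n^2\Bigm|Y\Bigr)
\lesssim M_n^{-1}+M_n^{-\nu/2}\to0 .
\]
This proves (i).

\subsection{The lower bound}

Take a $\beta$-regular truth, or the sequence \eqref{eq:block}. By
Section~\ref{sec:location} it suffices to treat $|\al-\beta|\le K/\log n$. We show
that a posterior draw has a large spurious coefficient in the block $H<i\le2H$. On
this block \eqref{eq:H} gives
\[
\sigma_i(\al)\asymp\bar\sigma:=\sqrt{\log n}\,H^{-1/\nu},\qquad
|\theta_i|\lesssim\sqrt n\,H^{-p-\beta}\asymp\sqrt{\log n}\,H^{-\al_g},
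\]
and both quantities are $O(n^{-c})$. Put $h_n=\max(M_n^{-1/2},(\log n)^{-1/4})$ and
$\tau=h_n\sqrt{\log n}$. Then $\tau\to\infty$ and $e^{\tau^2}=n^{o(1)}$.

For $\tau\le x\le2\tau$ and $\sigma\asymp\bar\sigma$, splitting the integral at
$|t|=\sqrt\sigma$ gives
\[
L_\sigma(x)\le e^{x\sqrt\sigma}+e^{x^2/2}\,\PP(|\xi|>\sigma^{-1/2})\le2 .
\]
Consequently
\[
\pi_\sigma(t\ge\tau\mid x)\ge\frac12\int_x^{x+1}e^{tx-t^2/2}g_\sigma(t)\,dt
\gtrsim e^{x^2/2}\,\bar\sigma^\nu\tau^{-1-\nu}.
\]
The variables $U_i=e^{X_i^2/2}\one\{\tau\le X_i\le2\tau\}$ are independent, do not
depend on $\al$, and are bounded by $e^{2\tau^2}=n^{o(1)}$. Their means are
$(2\pi)^{-1/2}\int_\tau^{2\tau}e^{\theta_ix-\theta_i^2/2}dx\asymp\tau$. As $H\ge n^c$,
Chebyshev's inequality gives $\sum_{H<i\le2H}U_i\gtrsim H\tau$ with high probability.
On that event, for all $\al$ under consideration,
\[
\Pi_\al\bigl(t_i<\tau\text{ for all }H<i\le2H\mid Y\bigr)
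\le\exp(-cH\bar\sigma^\nu\tau^{-\nu})=\exp(-ch_n^{-\nu})\to0 .
\]
If $t_i\ge\tau$ for one $i$ in the block, then
\[
\|\mu-\mu_0\|\ge\frac{\tau-|\theta_i|}{\sqrt n\,\kappa_i}
\gtrsim h_n\sqrt{\frac{\log n}n}\,H^p\asymp h_n\delta_n .
\]
Since $h_nM_n\to\infty$, this proves (ii).

\subsection{A fixed regularity}

Let $\al>(1+2p)\al_g$, so that (M$_\al$) holds, and let $\mu_0\in B^{\beta'}(R)$ with
$\beta'\le\al$. Apply Lemma~\ref{lem:evidence} with
$k=\lceil N_{\beta'}\rceil\ge N_\al$. The arguments of $\psi$ are bounded by a power
of $n$, so each of the $k$ terms is at most $C\log n$. Hence
$\Lambda(\al)\ge e^{-Ck\log n}$ with high probability. Lemma~\ref{lem:rate} with
$\beta_1=\al$ and $m=\lceil k\log n\rceil$ gives (iii). \qed

\section{Proof of Theorem~\ref{thm:ana}}\label{sec:ana}

Statement (a) implies (b), with $d$ small.

\subsection{Sufficiency of (c)}

Let $\mu_0\in A^\gamma(R)$ and $k=\lceil(\log n)/(2\gamma)\rceil$, so that
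$\sum_{i>k}\mu_{0,i}^2\le R^2/n$. Define $\al_n$ by $N_{\al_n}=k$. Then
$\al_n\sim\log n/(2\log\log n)$. For $\al\in I=[\al_n,\al_n+1/\log n]$ and $i\le k$ we
have $1\lesssim\sigma_i(\al)\lesssim\sqrt n$ and $|\theta_i|\lesssim\sqrt n$. So
Lemma~\ref{lem:evidence} gives $\inf_I\Lambda\ge e^{-Cm}$ with high probability, where
$m=\lceil(\log n)^{1+q}\rceil$.

By \eqref{eq:select} and \eqref{eq:upper}, the selector concentrates on values of $\al$
with $\Lambda(\al)\ge e^{-Km}$ and $N_\al\lesssim m$. These eventually exceed any fixed
$\beta_1$. Choose $\beta_1$ with $a(\beta_1)<u$, so that (M$_{\beta_1}$) holds.
Lemma~\ref{lem:rate} gives the rate $(m^{1+2p}/n)^{1/2}$, which is (a) with the stated
$B$.

\subsection{Necessity of (c)}

Assume (b). Put $B'=4B+6$ and now define $\al_n$ by $N_{\al_n}=(\log n)^{B'}$, so that
$\al_n\sim\log n/(2B'\log\log n)$.

For $\al\le\al_n$ take $m=\lceil N_\al\rceil$ and $l=\lceil\sqrt m\,\rceil$. Since
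$r_\al\le\log n\le\sqrt m$, \eqref{eq:sigma} gives $\sigma_i(\al)\asymp1$ for
$m<i\le m+l$. By Lemma~\ref{lem:spread}, with high probability all these posteriors
give mass $1-o(1)$ to $n\|\mu-\mu_0\|^2\ge c(\log n)^{2B+3}$.

Let $I=[\al_n/2,\al_n/2+1/\log n]$. By (b) with $M_n=\log n$, and by
\eqref{eq:select}, with high probability there is an $\al$ with
\begin{equation}\label{eq:exists}
\Pi_\al\bigl(n\|\mu-\mu_0\|^2\le(\log n)^{2B+2}\mid Y\bigr)\ge1/2,\qquad
\Lambda(\al)\ge n^{-C}\inf_I\Lambda .
\end{equation}
By the previous paragraph $\al>\al_n$. The first inequality implies
$\Pi_\al(\mu_2\ge d/2\mid Y)\ge1/2$, and therefore
\[
0<\Lambda_2(\al)\le2e^{Z_2^2/2}\,\PP\bigl(|\xi|\ge d\,2^{\al_n-1}\bigr).
\]
In particular $g$ has unbounded support, so $\psi$ is finite on $(0,\infty)$. By
\eqref{eq:tail} and Lemma~\ref{lem:max} with $S=\NN\setminus\{2\}$, with high
probability
\[
\log\Lambda(\al)\le C\log n-\frac u{1+u}\,\psi(d\,2^{\al_n-1}).
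\]

On the other hand, apply Lemma~\ref{lem:evidence} on $I$, with
$k=\lceil N_{\al_n/2}\rceil\le1+(\log n)^{2B'}$. For $i\le k$ the scales satisfy
$1\lesssim\sigma_i\lesssim\sqrt n$ on $I$, so each term with $i\ne2$ is at most
$C\log n$. Hence, with high probability,
\[
-\log\inf_I\Lambda\le(\log n)^C+\psi(C2^{\al_n/2}).
\]
The function $F(y)=\psi(2^y)$ is nondecreasing and eventually positive, and
$\log n\le\al_n^2$. The last two displays and \eqref{eq:exists} thus give the
deterministic inequality
\[
F(0.9\,\al_n)\le CF(0.6\,\al_n)+\al_n^C\qquad\text{for all large }n .
\]
Since $\al_n\to\infty$ and $\al_{n+1}/\al_n\to1$, it follows that
$F(y)\le CF(3y/4)+y^C$ for all large $y$. Iterating $O(\log y)$ times gives
$F(y)=O(y^q)$ for some $q\ge1$, which is (c). \qed

\section{Auxiliary lemmas}\label{sec:aux}

The lemmas below use only Assumption~\ref{ass:g} and the definitions of
Section~\ref{sec:loc}. By symmetry, $e^{tx}$ may be replaced by $\cosh(tx)$ in
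integrals against even functions. By \eqref{eq:mono},
\begin{equation}\label{eq:envelope}
\sup_{\sigma\le s}g_\sigma\le2\sum_{j\ge0}g_{2^{-j}s}.
\end{equation}

\begin{lemma}\label{lem:L}
There are constants $C$ and $\rho<1$ such that, for all $s,\sigma>0$ and real
$x,\theta$:
\begin{enumerate}
\item[(i)] $\E\sup_{\sigma\le s}|L_\sigma(Z)-1|\le Cs^u$.
\item[(ii)] $L_\sigma(x)\ge e^{-C\sigma^u}$ and
$\phi(x)L_\sigma(x)\ge\phi(x-\theta)\,g_\sigma(|\theta|+1)$.
\item[(iii)] If $\sigma\ge1$, then
$\int(\phi(x)L_\sigma(x)\phi(x-\theta))^{1/2}dx\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). We have
\[
|L_\sigma(x)-1|\le\int\bigl[(\cosh(tx)-1)e^{-t^2/2}+1-e^{-t^2/2}\bigr]g_\sigma(t)\,dt .
\]
At $x=Z$ the bracket has mean $2(1-e^{-t^2/2})\le2|t|^u$. Now use \eqref{eq:envelope}.

(ii). We have $L_\sigma(x)\ge\E e^{-\sigma^2\xi^2/2}$. This is at least
$1-\sigma^u\E|\xi|^u$, and also at least
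$e^{-1/2}\PP(|\xi|\le1/\sigma)\gtrsim1/(1+\sigma)$. These two estimates give the first
bound. For the second, restrict the integral
$\phi(x)L_\sigma(x)=\int\phi(x-t)g_\sigma(t)\,dt$ to $|t-\theta|\le1$, and use
$\int_{-1}^1e^{hz-h^2/2}dh\ge1$ for all $z$.

(iii). The function $\phi L_\sigma$ is the density of $\sigma\xi+Z$. It is symmetric and
unimodal, being a convolution of two such densities. Let $h(y)=\PP(|y+Z|\le1)$, which is
strictly decreasing in $|y|$. Then
\[
\PP(|\sigma\xi+Z-\theta|\le1)\le\E h(\sigma\xi)\le\E h(\xi)<h(0).
\]
So the total variation distance to $N(\theta,1)$ is at least $v=h(0)-\E h(\xi)>0$, and
the Hellinger affinity is at most $(1-v^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:post}
Let $0<s\le1$, $\tau,\eps>0$ and $\theta\in\mathbb R$. In {\rm(ii)} and {\rm(iii)} assume
that $\PP(|\xi|>x)\lesssim x^{-\nu}$ for some $0<\nu<2$. With constants depending only
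on $g$ and $\nu$:
\begin{enumerate}
\item[(i)] $\E\sup_{\sigma\le s}\pi_\sigma(t^2\mid\theta+Z)
\lesssim\theta^2+\E\min(s^2\xi^2,\log(e/s))$.
\item[(ii)] $\E\sup_{\sigma\le s}\pi_\sigma(\min(t^2,\tau^2)\mid\theta+Z)
\lesssim\theta^2+s^\nu\tau^{2-\nu}$.
\item[(iii)] If $\sigma_i(\al')\le1$ for all $i>J$, then
\[
\E_0\sup_{\al\ge\al'}\Pi_\al\Bigl(\sum_{i>J}\mu_i^2\ge\eps^2\Bigm|Y\Bigr)
\lesssim\eps^{-2}\sum_{i>J}\mu_{0,i}^2+\eps^{-\nu}\sum_{i>J}i^{-\nu(1/2+\al')}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The law $\pi_\sigma(\cdot\mid x)$ is $N(x,1)$ reweighted by a nonincreasing function of
$|t|$. By Chebyshev's association inequality,
\begin{equation}\label{eq:dom}
\pi_\sigma(f\mid x)\le\E f(x+Z)
\quad\text{if $f\ge0$ is a nondecreasing function of }|t| .
\end{equation}
Let $f$ be even with $0\le f(t)\le t^2$, and put
$F(x)=\sup_{\sigma\le s}\pi_\sigma(f\mid x)$. Then $F$ is even and $F(x)\le1+x^2$. If
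$|\theta|>1$, then $\E F(\theta+Z)\le3\theta^2$. If $|\theta|\le1$, then
\[
\E F(\theta+Z)\le\E F(Z)\cosh(\theta Z)\le\E F(Z)+C\theta^2 .
\]
So it suffices to prove (i) and (ii) for $\theta=0$. For $\sigma\le1$ we have
$L_\sigma\ge c$, and $\E e^{tZ-t^2/2}=1$. Thus \eqref{eq:envelope} gives
\begin{equation}\label{eq:null}
\E F(Z)\lesssim\sum_{j\ge0}\E f(2^{-j}s\xi).
\end{equation}
Part (ii) follows, because
$\E\min(\sigma^2\xi^2,\tau^2)=\int_0^\tau2y\,\PP(\sigma|\xi|>y)\,dy
\lesssim\sigma^\nu\tau^{2-\nu}$.

For (i) let $T^2=16\log(e/s)$. For $f(t)=t^2\one\{|t|\le T\}$, the sum in
\eqref{eq:null} is at most $\frac43\E\min(s^2\xi^2,T^2)$. For
$f(t)=t^2\one\{|t|>T\}$, \eqref{eq:dom} gives
\[
\E F(Z)\le\E\,2Z^2\one\{2Z^2>T^2\}\lesssim e^{-T^2/8}\le s^2
\lesssim\E\min(s^2\xi^2,1).
\]

In (iii), the posterior probability is at most $\eps^{-2}$ times the posterior mean of
$\sum_{i>J}\min(\mu_i^2,\eps^2)$. Apply (ii) to each term, with $s=\sigma_i(\al')$ and
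$\tau=\sqrt n\,\kappa_i\eps$.
\end{proof}

\begin{lemma}\label{lem:spread}
Fix $s>0$, $D\ge1$ and $T\ge1$, let $m_n\to\infty$, and put
\[
V=\E s^2\xi^2\one\{s|\xi|\le T\}>0,\qquad\omega=\min(V,e^{-3T^2}).
\]
There is a $c>0$ such that, with high probability, the following holds simultaneously
for all integers $m\ge m_n$ and $l\ge\sqrt m$ and all $\al$. If $\theta_i=0$ and
$s\le\sigma_i(\al)\le Ds$ for $m<i\le m+l$, then
\[
\Pi_\al\Bigl(\sum_{m<i\le m+l}t_i^2\le\frac{l\omega}{8D}\Bigm|Y\Bigr)\le e^{-cl}.
\]
\end{lemma}

\begin{proof}
Let $f(t)=\min(t^2,T^2)$ and
\[
A_\sigma(x)=\int f(t)e^{tx-t^2/2}g_\sigma(t)\,dt,\qquad
A(x)=\int_{-T}^Tt^2e^{tx-t^2/2}g_s(t)\,dt .
\]
Using $\cosh y\le1+y^2\cosh y$ for $|t|\le T$, and $f\ge1$ for $|t|>T$, we get
$L_\sigma(x)\le1+(1+x^2)A_\sigma(x)$. For $s\le\sigma\le Ds$, \eqref{eq:mono} gives
$A_\sigma\ge A/D$. Therefore
\[
\pi_\sigma(f\mid x)\ge\frac{w(x)}D,\qquad w(x)=\frac{A(x)}{1+(1+x^2)A(x)}\in[0,1].
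\]
We have $\E A(Z)=V$. By Jensen's inequality,
\[
\E(1+Z^2)A(Z)^2\le V^2\max_{|t|\le T}\E(1+Z^2)e^{2tZ-t^2}
=V^2(2+4T^2)e^{T^2}\le V^2e^{3T^2}.
\]
The Cauchy--Schwarz inequality now gives $V^2\le(V+V^2e^{3T^2})\,\E w(Z)$, so
$\E w(Z)\ge\omega/2$.

By Hoeffding's inequality, $\sum_{m<i\le m+l}w(Z_i)\ge l\omega/4$ except with
probability $e^{-l\omega^2/8}$. The sum of these probabilities over $m\ge m_n$ and
$l\ge\sqrt m$ tends to zero. Outside the exceptional events, the posterior mean of
$\sum_{m<i\le m+l}f(t_i)$ is at least $l\omega/(4D)$. Under the posterior the $f(t_i)$
are independent and lie in $[0,T^2]$. A second application of Hoeffding's inequality
finishes the proof.
\end{proof}

\begin{lemma}\label{lem:series}
Let $r>1+2p$, $a=2(1+2p)/r$ and $c>0$. The sums
\[
\sum_{j\ge0}2^{j(1+2p)}\min(2^{-jr}x^2,1+j),\qquad
\sum_{j\ge0}2^{j(1+2p)}2^{-jr}x^2\,\one\{2^{-jr}x^2\le c(1+j)\}
\]
are bounded for bounded $x$, and both are of exact order $x^a(\log x)^{1-a/2}$ as
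$x\to\infty$.
\end{lemma}

\begin{proof}
Both are at most $x^2\sum_j2^{j(1+2p-r)}$. Let $j_x$ be the least $j$ with
$2^{-jr}x^2\le c(1+j)$. For large $x$ we have $j_x\asymp\log x$ and
$2^{j_xr}\asymp x^2/\log x$. In both sums the terms with $j<j_x$ are at most
$2^{j(1+2p)}j_x$, and those with $j\ge j_x$ are of order $2^{j(1+2p-r)}x^2$. Hence each
sum is of order $2^{j_x(1+2p)}j_x\asymp(x^2/\log x)^{a/2}\log x$.
\end{proof}

\end{document}
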